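\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Sharp Threshold for Consecutive Jamming in the Freshness Game with Stationary Open-Loop Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station sends updates to $N$ users over $T$ slots, and an adversary blocks up to $\alpha T$ user-slot pairs, chosen in advance. Banerjee and Ulukus showed that, when scheduling decisions are i.i.d., the age of information is maximized by one centered block of consecutive slots on the least frequently scheduled user. We remove the independence assumption and treat every stationary open-loop scheduler with finite mean ages, for large $T$. The answer depends on a covering index $\kappa$ of the scheduler. If $\kappa<1$, every optimal attack is a single block, apart from a bounded number of slots, on a user with the largest unjammed mean age. We find the resulting average age up to $o(1)$. The attack is exactly one block if that user can be scheduled twice in a row, and this condition cannot be dropped. If $\kappa>1$ and $\alpha$ is small enough, the best attack beats the best single block by an asymptotic factor of exactly $\kappa$. Irreducible aperiodic finite-state schedulers have $\kappa=0$, while the golden ratio scheduler with equal shares has $\kappa=N/4$. With i.i.d.\ sub-carrier hopping the threshold disappears: if the unjammed ages have finite second moments and some user can be scheduled twice in a row, every optimal attack is consecutive for large $T$. The results without diversity also hold when several users can be served or jammed in one slot.
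\end{abstract}

\begin{IEEEkeywords}
Age of information, jamming, scheduling with memory, stationary processes.
\end{IEEEkeywords}

\section{Introduction}
A receiver that monitors or controls a remote process needs recent information about it. The \emph{age of information}, which is the time elapsed since the newest received update was generated, quantifies this need \cite{kaul,survey}. Age accumulates during an outage. The damage done by a jammer therefore depends on how its blocked slots are arranged, and not only on how many there are.

The closest work to ours is that of Banerjee and Ulukus \cite{BU}, with its conference versions \cite{BU1,BU2}. Their adversary blocks $\alpha T$ out of $T$ slots, and their base station (BS) draws a user independently in each slot. For uniform draws, an optimal attack blocks one user consecutively in the middle of the horizon \cite[Lemma~5 and Thm.~1]{BU}. For non-uniform draws and large $T$, the target is the user with the smallest scheduling probability \cite[Thm.~5]{BU}. Consecutive blocking is also optimal when both the user and a sub-carrier are drawn uniformly \cite[Thm.~8]{BU}. Later work considers average power constraints \cite{BUE} and unreliable jamming of a single link \cite{kriouile}; see also the continuous-time game of \cite{xiao} and the overview \cite{kaswan}. In remote estimation, consecutive attacks are known to be optimal against a sensor that transmits in every slot \cite{zhang,qin}. Stationary schedules with memory, including golden ratio schedules \cite{itai}, appear in the security games of \cite{kempe}, but there an attack is an interval by definition.

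Independent draws are a serious restriction. Without jamming, they give mean age $N$ in the uniform case, while round robin gives $\frac{N+1}{2}$. Bursty channels also create dependence, even if the scheduler does not. With dependence, the product formula underlying \cite{BU} is lost. The adversary also gains a new option: it can bet on a sparse set of slots that may happen to contain all of a user's transmissions for a long time.

In this paper, we determine when that bet pays off. We allow any stationary schedule that has finite mean ages and does not react to the jamming. As in the theorems cited from \cite{BU}, the adversary fixes its blocked slots in advance. We associate a covering index $\kappa$ with the schedule and prove the following for large $T$.
\begin{enumerate}
\item If $\kappa<1$, an optimal attack spends all but a bounded number of slots on one block, on a user with the largest unjammed mean age. If that user can be scheduled twice in a row, the attack is exactly one block (Theorem~\ref{th:main}). For reversible or finite-state schedules, that block can be centered (Theorem~\ref{th:center}). The target may be the \emph{most} frequently scheduled user.
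\item Both conditions are sharp. A block on a user who is never scheduled twice in a row is suboptimal for infinitely many $T$ (Theorem~\ref{th:beta}). A single block is optimal to leading order for every $\alpha$ if and only if $\kappa\le1$ (Theorem~\ref{th:super}).
\item With i.i.d.\ sub-carrier hopping, no condition on $\kappa$ is needed. Optimal attacks are consecutive if the unjammed ages have finite second moments and some user can be scheduled twice in a row (Theorem~\ref{th:div}).
\end{enumerate}
Independent draws have $\kappa=0$, so \cite[Thm.~5]{BU} is a special case of Theorems~\ref{th:main} and~\ref{th:center}.

\section{System Model and Problem Formulation}
We write $[s,t]=\{s,\ldots,t\}$, $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. The letter $I$ always denotes a finite nonempty interval of integers. A \emph{run} of a set is a maximal interval contained in it. The number of users $N\ge2$, the scheduler and $\alpha\in(0,1)$ are fixed as $T\to\infty$, and constants may depend on them. The budget of the adversary is $B=\lfloor\alpha T\rfloor$.

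\subsection{Communication Network Model Without Diversity}
The BS schedules one user per slot and always has a fresh packet. Let $X_i\subseteq\ZZ$ be the random set of slots assigned to user $i$, and let $X_i(t)=\one\{t\in X_i\}$. The scheduler is \emph{stationary}, meaning that the law of each $X_i$ is invariant under translation. It is also \emph{open-loop}, meaning that $X_i$ does not depend on the attack. We do not assume ergodicity. Define
\begin{align}
p_i=\PP(0\in X_i),\qquad \beta_i=\PP(\{0,1\}\subseteq X_i),\qquad
u_i(n)=\PP(X_i\cap[1,n]=\emptyset),\qquad A_i=\sum_{n\ge0}u_i(n),
\end{align}
where $u_i(0)=1$. The number $A_i$ is the steady-state mean age of user $i$ without jamming. We assume throughout that every $A_i$ is finite, which implies $p_i>0$. Let $A_{\max}=\max_iA_i$. The ``stationary randomized'' policies of \cite{BU} are the i.i.d.\ case, where $A_i=1/p_i$ and $\beta_i=p_i^2$.

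The adversary knows the law of the schedule, but not its realization. An \emph{attack} is a tuple $\bm S=(S_1,\ldots,S_N)$ of disjoint subsets of $[1,T]$ with $\sum_i|S_i|\le B$. These sets are the zeros of the blocking matrix of \cite{BU}. User $i$ receives an update in slot $t$ if $t\in X_i\setminus S_i$. As in the proofs of \cite{BU}, age is read at the end of each slot. Thus $a_i(0)=1$, and $a_i(t)$ equals $1$ after a delivery in slot $t$ and $a_i(t-1)+1$ otherwise. We study
\begin{align}\label{eq:obj}
\Delta(\bm S)=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\E[a_i(t)],\qquad \Delta_{\max}=\max_{\bm S}\Delta(\bm S).
\end{align}

Borrowing a term from \cite{BU}, we call an attack a \emph{consecutive blocking sequence} (CBS) on user $j$ if $S_j$ is an interval of $B$ slots. We write $L$ and $R$ for the numbers of slots of $[1,T]$ to its left and right. The CBS is \emph{centered} if $|L-R|\le1$.

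The next definition measures how well a fixed set of density $\rho$ can cover a user's slots. For $0\le\rho<1$, let
\begin{align}
c_{i,n}(\rho)=\max_{S\subseteq[1,n],\ |S|\le\rho n}\PP(X_i\cap[1,n]\subseteq S),\qquad c_i(\rho)=\inf_{n\ge1}c_{i,n}(\rho).
\end{align}
The \emph{covering indices} of user $i$ and of the scheduler are
\begin{align}
\kappa_i=\sup_{0<\rho<1}\frac{c_i(\rho)}{\rho^2},\qquad \kappa=\max_i\kappa_i.
\end{align}
To interpret the ratio, note that jamming at density $\rho$ makes the budget last $1/\rho$ times longer, and that the total age in an outage is quadratic in its length.

\subsection{Communication Network Model With Diversity}\label{sub:div}
Users are scheduled as above. In addition, the BS draws one of $N_{sub}$ sub-carriers in each slot according to a pmf $\bm q$, independently across slots and independently of the schedule. We assume that $\theta=\max_kq_k<1$; uniform hopping has $\theta=1/N_{sub}$. The adversary chooses in advance at most $B$ slots, and one sub-carrier in each of them. An update is lost exactly when it is sent on a blocked sub-carrier. The objective is again (\ref{eq:obj}).

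\section{Analysis of Age in Model Without Diversity}\label{sec:nodiv}
The quantity $a_i(t)-1$ counts the intervals $[s,t]$ with $s\ge1$ that contain no delivery. Therefore,
\begin{align}\label{eq:trains}
\sum_{t=1}^T\E[a_i(t)]=T+\sum_{I\subseteq[1,T]}\PP(X_i\cap I\subseteq S_i).
\end{align}
For i.i.d.\ schedules, this is the sum over ``trains'' in \cite{BU}. For a finite set $S$, define the gains
\begin{align}\label{eq:gain}
G_{i,T}(S)=\sum_{I\subseteq[1,T]}\PP(\emptyset\ne X_i\cap I\subseteq S),\qquad
G_i(S)=\sum_{I\subseteq\ZZ}\PP(\emptyset\ne X_i\cap I\subseteq S).
\end{align}
Then $G_{i,T}\le G_i$. From (\ref{eq:trains}),
\begin{align}\label{eq:decomp}
\Delta(\bm S)=\Delta_0+\frac1{NT}\sum_iG_{i,T}(S_i),\qquad
\Delta_0=\frac1N\sum_i\Big(1+\sum_{n=1}^T\frac{T-n+1}{T}u_i(n)\Big)=\frac1N\sum_iA_i+o(1).
\end{align}

The lemmas below concern one user $i$, and we drop this index except in $\kappa_i$. The reversed schedule $-X$ has the same $p,\beta,u$ and $c_n$, so each lemma can also be applied backwards in time.

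Since $u(n)\to0$, the set $X$ is almost surely unbounded in both directions. For $t\in X$, let $U_t$ and $V_t$ be the distances from $t$ to the previous and the next point of $X$. For $t\notin X$, let $U_t=V_t=0$. The first lemma expresses the gain through these variables. The identity $\E[V_t]=1$ is Kac's recurrence formula \cite{kac}.

\begin{lemma}\label{lem:pairs}
We have $\E[U_t]=\E[V_t]=1$ and $\E[U_t^2]=\E[V_t^2]=M$, where $M=2A-1$. Also, $\|\sum_{s=1}^{\ell}U_s-\ell\|_2=o(\ell)$ as $\ell\to\infty$. For $S\subseteq[1,T]$,
\begin{align}
G(S)&=\sum_{s,t\in S,\ s\le t}\E\big[U_sV_t\,\one\{X\cap[s,t]\subseteq S\}\big],\label{eq:pairs}\\
G_T(S)&=\sum_{s,t\in S,\ s\le t}\E\big[(U_s\wedge s)\big(V_t\wedge(T+1-t)\big)\one\{X\cap[s,t]\subseteq S\}\big].\label{eq:pairsT}
\end{align}
\end{lemma}

\begin{Proof}
By stationarity, $\PP(U_t\ge n)=\PP(V_t\ge n)=u(n-1)-u(n)$ for $n\ge1$. Since $u$ is monotone and summable, $nu(n)\to0$. Summing the tail probabilities with weights $1$ and $2n-1$ gives the two moments.

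Let $\zeta_t$ be the distance from $t$ to the last point of $X$ at or before $t$. Its law does not depend on $t$, and $\sum_{s=1}^\ell U_s=\ell+\zeta_0-\zeta_\ell$. Hence $\frac1\ell\sum_{s=1}^\ell U_s\to1$ in probability. By the mean ergodic theorem, the averages of a square-integrable stationary sequence converge in $L^2$. The $L^2$ limit must therefore be $1$.

Finally, group the intervals in (\ref{eq:gain}) by the first point $s$ and the last point $t$ of $X\cap I$. There are $U_s$ choices for the left end of $I$ and $V_t$ for the right end. Inside $[1,T]$, these numbers become $U_s\wedge s$ and $V_t\wedge(T+1-t)$.
\end{Proof}

Next, we evaluate a single block. Let $g(\ell)=G([1,\ell])$ and $g(0)=0$.

\begin{lemma}\label{lem:block}
We have $g(\ell)-g(\ell-1)\ge\ell$ for all $\ell\ge1$. Moreover, both $g(B)$ and the gain $G_T$ of a centered CBS equal
\begin{align}\label{eq:block}
\frac{B(B+1)}2+(A-1)B+o(T).
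\end{align}
\end{lemma}

\begin{Proof}
By (\ref{eq:pairs}), $g(\ell)-g(\ell-1)=\E[V_\ell\sum_{s=1}^\ell U_s]$. When $V_\ell>0$, we have $\zeta_\ell=0$, so the inner sum is at least $\ell$. This proves the first claim.

Let $S$ be a block of $B$ slots. For $g(B)$ take $L=R=\infty$; for a centered CBS, $L$ and $R$ tend to infinity. An interval $I$ meeting $S$ contributes $\PP(X\cap(I\setminus S)=\emptyset)-u(|I|)$ to (\ref{eq:gain}). The intervals inside $S$ contribute
\begin{align}
\frac{B(B+1)}2-\sum_{n=1}^B(B-n+1)u(n)=\frac{B(B+1)}2-(A-1)B+o(B).
\end{align}
Those that extend beyond $S$ only on the left contribute
\begin{align}
\sum_{x=1}^L\sum_{j=1}^B\big(u(x)-u(x+j)\big)=(A-1)B+o(B),
\end{align}
and the same holds on the right.

Let $Q_-$ and $Q_+$ be the numbers of consecutive slots outside $X$ immediately before and after $S$. The intervals extending on both sides contribute at most $\E[Q_-Q_+\one\{X\cap S\ne\emptyset\}]$. Rearranging partial sums gives
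\begin{align}
\E\big[Q_\pm^2\one\{X\cap S\ne\emptyset\}\big]=\sum_{y\ge1}(2y-1)\big(u(y)-u(y+B)\big)\le2\sum_{y\ge1}(y\wedge B)u(y)=o(B).
\end{align}
By the Cauchy--Schwarz inequality, these intervals contribute $o(B)$. Adding the four contributions gives (\ref{eq:block}).
\end{Proof}

To bound the gain of an arbitrary set, we need three properties of the covering probabilities.

\begin{lemma}\label{lem:cover}
(a) For each $\rho\in[0,1)$, $c_n(\rho)\to c(\rho)$.
(b) The index $\kappa_i$ is finite. If $\kappa_i>1$, the supremum defining it is attained.
(c) If $\lambda\ge\max(\kappa_i,1-p)$ and $\eta>0$, there is an $n$ such that $c_n(\rho)\le\lambda\rho^2+\eta$ for all $\rho\in[0,1)$.
\end{lemma}

\begin{Proof}
(a) Fix $n$, and let $S\subseteq[1,n']$ have at most $\rho n'$ elements. One of $\lfloor n'/n\rfloor$ disjoint windows of length $n$ contains at most $\rho n'/\lfloor n'/n\rfloor$ of them. For large $n'$, this number is below $\lfloor\rho n\rfloor+1$, so the window contains at most $\rho n$ elements. Hence $\limsup_{n'}c_{n'}(\rho)\le c_n(\rho)$ for every $n$.

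(b) Let $\tau$ be the first positive point of $X$, and let $S\subseteq[1,n]$ with $|S|\le\rho n$. If $X\cap[1,n]\subseteq S$, then $\tau+\sum_{t\in S}V_t>n$. In that case, either $\tau>n/2$ or $\sum_{t\in S}(V_t-\frac1{4\rho})^+\ge n/4$. The inequalities of Markov and Minkowski give, as $n\to\infty$,
\begin{align}
c(\rho)\le16\rho^2\,\E\Big[\big((V_0-\tfrac1{4\rho})^+\big)^2\Big].
\end{align}
Thus $c(\rho)/\rho^2$ is bounded and tends to $0$ as $\rho\to0$. A set of density below $1$ omits a slot, so $c_n(\rho)\le1-p$, and $\limsup_{\rho\to1}c(\rho)/\rho^2<1$. Each $c_n$ is nondecreasing and right-continuous, so $c$ is upper semicontinuous. A supremum exceeding $1$ is therefore attained in $(0,1)$.

(c) Fix an integer $k\ge2$ with $(2\lambda+1)/k\le\eta$. By (a), we can choose $n$ such that $c_n(j/k)\le\lambda(j/k)^2+1/k$ for $1\le j<k$. For $\rho\le1-1/k$, round $\rho$ up to the nearest such $j/k$. This increases $\rho^2$ by at most $2/k$, which gives the claim. For larger $\rho$, use $c_n(\rho)\le1-p\le\lambda\le\lambda\rho^2+2\lambda/k$.
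\end{Proof}

We will use part (c) in the following form. For a finite set $S$, let $\rho(s)=|S\cap[s,s+n-1]|/n$ be its local density, so that $\sum_{s\in\ZZ}\rho(s)=|S|$. If $s\le t$ and $I=[s,t+n-1]$ is not contained in $S$, then
\begin{align}\label{eq:local}
\PP(X\cap I\subseteq S)\le\lambda\Big(\min_{s\le x\le t}\rho(x)\Big)^2+\eta\le\lambda\rho(s)\rho(t)+\eta .
\end{align}
Indeed, the least dense window of length $n$ in $I$ has density below $1$, and $S$ must cover $X$ on that window. This leads to a bound in terms of the longest run.

\begin{lemma}\label{lem:macro}
Let $\lambda\ge\max(\kappa_i,1-p)$. Uniformly over sets $S\subseteq[1,T]$ with $b$ elements and longest run of length $\ell$,
\begin{align}
G_T(S)\le\frac{\lambda b^2}2+\frac{(1-\lambda)^+b\ell}2+o(T^2).
\end{align}
\end{lemma}

\begin{Proof}
Fix $\eta>0$ and the corresponding $n$. Intervals shorter than $n$ contribute at most $nT$. For the other intervals, (\ref{eq:local}) applies unless $I\subseteq S$. If $I\subseteq S$, then $\rho(s)=\rho(t)=1$, and the same bound holds after adding $(1-\lambda)^+$. At most $b(\ell+1)/2$ intervals lie in $S$, and $\sum_{s\le t}\rho(s)\rho(t)\le(b^2+b)/2$. Hence
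\begin{align}
G_T(S)\le\lambda\frac{b^2+b}2+(1-\lambda)^+\frac{b(\ell+1)}2+\eta T^2+nT.
\end{align}
Since $\eta$ is arbitrary, the lemma follows.
\end{Proof}

Lemma~\ref{lem:macro} is too coarse to detect a few slots detached from a long run. The next lemma controls them. One should picture a run ending at slot $0$, an unblocked slot $1$, and further blocked slots forming a set $F$.

\begin{lemma}\label{lem:fringe}
Suppose $\kappa_i<1$. For a set $F\subseteq\{2,3,\ldots\}$ with $m$ elements, let
\begin{align}
Z=\sum_{t\in F}V_t\,\one\{X\cap[1,t]\subseteq F\}.
\end{align}
Then $\E[Z]\le m$ and $\E[Z^2]\le Mm^2$. There are constants $\gamma\in(0,1)$ and $C\ge0$, independent of $F$, such that $\E[Z]\le(1-\gamma)m+C$. If $\beta>0$, we can take $C=0$.
\end{lemma}

\begin{Proof}
The first two bounds follow from $Z\le\sum_{t\in F}V_t$. For the rest, assume $m\ge1$. Let $\lambda=\max(\kappa_i,1-p)<1$ and $\gamma=(1-\lambda)/2$. Choose an integer $K\ge2M/\gamma$, set $\eta=\gamma/(2K)$, and take $n$ from Lemma~\ref{lem:cover}(c).

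Grouping by the last point of $X\cap[1,y]$ shows that $Z$ counts the integers $y\ge1$ with $\emptyset\ne X\cap[1,y]\subseteq F$. If there are any, they form the interval $[\tau,\tau+Z-1]$, where $\tau$ is the first positive point of $X$. The number of them exceeding $Km$ is at most $\tau+(Z-Km)^+\le\tau+Z^2/(Km)$. Since $\E[\tau]=A$, this has mean at most $A+Mm/K$.

For $n\le y\le Km$, we can apply (\ref{eq:local}) to $F$ and $I=[1,y]$, because $1\notin F$. It gives $\PP(X\cap[1,y]\subseteq F)\le\lambda\rho(y-n+1)+\eta$. Summing over $y$,
\begin{align}
\E[Z]\le n+\lambda m+\eta Km+A+\frac{Mm}K\le(1-\gamma)m+C,\qquad C=n+A.
\end{align}

Now suppose $\beta>0$, and let $t=\min F$. Its term in $Z$ vanishes when $t-1\in X$, so its mean is at most $1-\E[V_tX(t-1)]\le1-\beta$. Hence $\E[Z]\le m-\beta$. Use this bound for $m<2C/\gamma$ and the previous one for $m\ge2C/\gamma$. We obtain $\E[Z]\le(1-\gamma')m$ with $\gamma'=\min\{\gamma/2,\beta\gamma/(2C)\}$.
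\end{Proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Consider a stationary open-loop scheduler with finite mean ages and $\kappa<1$, and let $\alpha\in(0,1)$. There are constants $m_0$ and $T_0$ such that, for $T\ge T_0$, every optimal attack blocks at least $B-m_0$ consecutive slots of one user $j$, and $A_j=A_{\max}$. If $\beta_j>0$, the attack is a CBS on user $j$. Whatever the values of the $\beta_i$,
\begin{align}\label{eq:value}
\Delta_{\max}=\frac1N\bigg(\frac{B(B+1)}{2T}+\alpha(A_{\max}-1)+\sum_{i=1}^NA_i\bigg)+o(1),
\end{align}
and a centered CBS on any user with $A_i=A_{\max}$ is within $o(1)$ of optimal.
\end{theorem}

\begin{Proof}
Let $\bm S$ be optimal, and let $\Gamma=\sum_iG_{i,T}(S_i)$. All error terms below are uniform over optimal attacks. By Lemma~\ref{lem:block},
\begin{align}\label{eq:lower}
\Gamma\ge\frac{B(B+1)}2+(A_{\max}-1)B-o(T).
\end{align}
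Let $J$ be a longest run among all the sets $S_i$. Say that it belongs to $S_j$ and has length $\ell$, and put $m=B-\ell$. Apply Lemma~\ref{lem:macro} to each user with $\lambda=\max_i\max(\kappa_i,1-p_i)<1$. Since $\sum_i|S_i|\le B$,
\begin{align}
\Gamma\le\frac{\lambda B^2}2+\frac{(1-\lambda)B\ell}2+o(T^2)=\frac{B^2}2-\frac{(1-\lambda)Bm}2+o(T^2).
\end{align}
Comparison with (\ref{eq:lower}) gives $m=o(T)$.

Next, we use $\Gamma\le\sum_iG_i(S_i)$ and split the pairs $(s,t)$ of (\ref{eq:pairs}) into three classes.

{\it Pairs of user $j$ with both slots in $J$} contribute $g_j(\ell)$.

{\it Pairs of user $j$ with exactly one slot in $J$} are handled by Lemma~\ref{lem:fringe}. Translate time so that $J$ ends at $0$. Since $J$ is maximal, the part $F_+$ of $S_j$ to its right lies in $\{2,3,\ldots\}$. The pairs with $s\in J$ and $t\in F_+$ contribute $\E[WZ_+]$, where $W=\sum_{s\in J}U_s$ and $Z_+$ is the variable of Lemma~\ref{lem:fringe} for $F_+$. With $z_+=\E[Z_+]$, Lemma~\ref{lem:pairs} gives
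\begin{align}
\E[WZ_+]\le\ell z_++\|W-\ell\|_2\|Z_+\|_2\le\ell z_++m\cdot o(T).
\end{align}
Reversing time, the part $F_-$ to the left of $J$ contributes at most $\ell z_-+m\cdot o(T)$, with $z_-$ defined likewise.

{\it The remaining pairs}, including those of the other users, number at most $m^2$. By the Cauchy--Schwarz inequality, each contributes at most $2A_{\max}-1$. Their total is $m\cdot o(T)$.

Lemma~\ref{lem:block} gives $g_j(B)\ge g_j(\ell)+\ell m$. Adding the three classes, we obtain
\begin{align}\label{eq:upper}
\Gamma\le g_j(B)-\ell(m-z_+-z_-)+m\cdot o(T).
\end{align}
Choose the constants $\gamma,C$ of Lemma~\ref{lem:fringe} to work for user $j$ in both directions of time, with $C=0$ if $\beta_j>0$. Since $|F_+|+|F_-|\le m$, we have $m-z_+-z_-\ge(\gamma m-2C)^+$. Combining (\ref{eq:block}), (\ref{eq:lower}) and (\ref{eq:upper}),
\begin{align}\label{eq:key}
(A_{\max}-A_j)B+\ell(\gamma m-2C)^+\le(m+1)\,\varepsilon_TT,
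\end{align}
where $\varepsilon_T\to0$.

There are finitely many users. So for large $T$, whichever user $j$ is, we have $\ell\ge\alpha T/2$ and $2\varepsilon_T/\alpha\le\gamma/3$. Then (\ref{eq:key}) gives $\gamma m-2C\le\gamma(m+1)/3$, that is, $m\le3C/\gamma+1/2$. Thus $m$ is bounded, and $m=0$ if $\beta_j>0$. The right side of (\ref{eq:key}) is now $o(T)$, which forces $A_j=A_{\max}$ for large $T$. Finally, (\ref{eq:upper}) gives $\Gamma\le g_j(B)+o(T)$. Together with (\ref{eq:decomp}) and Lemma~\ref{lem:block}, this proves (\ref{eq:value}) and the last claim.
\end{Proof}

\subsection{Position of the Block}
Call $X_i$ \emph{reversible} if $-X_i$ has the same law as $X_i$. Call it \emph{finite-state} if $X_i(t)$ is a fixed function of the state, at time $t$, of a stationary finite Markov chain. In both cases, the middle of the horizon is exactly optimal.

\begin{theorem}\label{th:center}
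In the setting of Theorem~\ref{th:main}, suppose that every user with $A_i=A_{\max}$ has $\beta_i>0$ and a reversible or finite-state schedule. Then, for all large $T$, a centered CBS on one of these users is optimal.
\end{theorem}

\begin{Proof}
By Theorem~\ref{th:main}, some CBS on such a user is optimal. Both properties are preserved by time reversal. It therefore suffices to show that, when $R\ge L+2$, moving the block one slot to the right does not reduce its gain.

Translate time so that $S=[1,B]$. The move changes the horizon from $[1-L,B+R]$ to $[-L,B+R-1]$. In (\ref{eq:gain}), it adds the intervals $[-L,y]$ with $1\le y\le B+R-1$ and removes the intervals $[x,B+R]$ with $1-L\le x\le B$. All other affected intervals miss $S$ and contribute nothing.

{\it In the reversible case,} the term of $[x,B+R]$ equals that of $[1-R,y]$, where $y=B+1-x\le B+L$. This is at most the term of the added interval $[-L,y]$, which is contained in $[1-R,y]$ and has the same intersection with $S$.

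{\it In the finite-state case,} let $\pi_{\min}$ be the smallest positive stationary probability, and fix an integer $K\ge A/\pi_{\min}$. Consider the number of consecutive slots outside $X$ immediately after slot $t$. Its mean is $A-1$, so its conditional mean given the state at $t$ is at most $K$. By the Markov property, the same bound holds given any event determined by the schedule up to $t$. The analogous statement holds backwards in time.

It follows that $\sum_{j\ge1}u(n+j)\le Ku(n)$, and hence $u(n+2K)\le u(n)/2$. The differences $u(n)-u(n+1)=\PP(V_0>n)$ are nonincreasing, so $u(n+1)\le(1-\frac1{4K})u(n)$. The added intervals contribute at least
\begin{align}
\sum_{y=1}^B\big(u(L+1)-u(L+1+y)\big)\ge(B-K)u(L+1).
\end{align}
The event associated with a removed interval requires $X\cap[B+1,B+R]=\emptyset$, and also $X\cap[x,0]=\emptyset$ if $x\le0$. By the backward bound, the removed intervals contribute at most
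\begin{align}
(B+K)u(R)\le(B+K)\Big(1-\frac1{4K}\Big)u(L+1).
\end{align}
For $B\ge8K^2$, this is at most the added contribution.
\end{Proof}

\subsection{Sharpness of the Conditions}
The next theorem shows that the condition $\beta_j>0$ is needed for exact optimality.

\begin{theorem}\label{th:beta}
For every stationary open-loop scheduler with finite mean ages and every $\alpha\in(0,1)$, there are infinitely many $T$ for which no CBS on a user with $\beta_i=0$ is optimal.
\end{theorem}

\begin{Proof}
Let $S=[L+1,t]$, with $t=L+B$, be a CBS on a user with $\beta=0$. Reversing time if necessary, assume that $R\ge(T-B)/2$. Form $S'$ by replacing $t$ with $t+1$. In (\ref{eq:pairsT}), only the pairs ending at the moved slot change.

Almost surely, $t+1\in X$ implies $t\notin X$. For the pairs of $S'$ ending at $t+1$, we may therefore drop the indicator and include the pair $(t,t+1)$, whose term is zero. Shifting these pairs back by one slot gives
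\begin{align}
G_T(S')-G_T(S)=\sum_{s=L}^{t}\E\big[(U_s\wedge(s+1))(V_t\wedge R)\big]-\sum_{s=L+1}^{t}\E\big[(U_s\wedge s)(V_t\wedge(R+1))\big].
\end{align}
The term $s=L$ is at least $\PP(\{0,B\}\subseteq X)$. Since $\sum_{s=1}^t(U_s\wedge s)\le T$,
\begin{align}\label{eq:move}
G_T(S')-G_T(S)\ge\PP(\{0,B\}\subseteq X)-T\,\PP(V_0>R)\ge\PP(\{0,B\}\subseteq X)-\frac{TM}{R^2}.
\end{align}
The last term is $O(1/T)$.

Let $Y$ be the intersection of mutually independent copies of $X_1,\ldots,X_N$. It is stationary with density $\bar p=\prod_ip_i>0$. Since $\E[|Y\cap[1,n]|^2]\ge\bar p^2n^2$, we have $\limsup_{d\to\infty}\PP(\{0,d\}\subseteq Y)\ge\bar p^2$. Thus, for infinitely many $d$, $\PP(\{0,d\}\subseteq X_i)\ge\bar p^2/2$ for all $i$ simultaneously. As $T$ grows, $B$ takes every positive integer value. Hence, for infinitely many $T$, the right side of (\ref{eq:move}) is positive for all the CBSs in question.
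\end{Proof}

Next, we show that $\kappa=1$ is the exact threshold, and that beyond it $\kappa$ measures the loss of a CBS.

\begin{theorem}\label{th:super}
For a stationary open-loop scheduler with finite mean ages, the best CBS gives average age $\frac{\alpha^2T}{2N}+O(1)$. If $\kappa>1$, choose a user $j$ and $\rho^*\in(0,1)$ with $c_j(\rho^*)=\kappa(\rho^*)^2$. Then, for every $\alpha\le\rho^*$,
\begin{align}
\Delta_{\max}=(\kappa+o(1))\frac{\alpha^2T}{2N}.
\end{align}
The ratio of $\Delta_{\max}$ to the age under the best CBS tends to $1$ for every $\alpha\in(0,1)$ if and only if $\kappa\le1$.
\end{theorem}

\begin{Proof}
The first claim follows from (\ref{eq:decomp}), Lemma~\ref{lem:block} and $G_{i,T}\le G_i$. For every $\alpha$, Lemma~\ref{lem:macro} with $\lambda=\max(\kappa,1)$ gives
\begin{align}
\Delta_{\max}\le\big(\max(\kappa,1)+o(1)\big)\frac{\alpha^2T}{2N}.
\end{align}
This settles the case $\kappa\le1$.

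If $\kappa>1$, then $j$ and $\rho^*$ exist by Lemma~\ref{lem:cover}(b). Let $\alpha\le\rho^*$ and $n=\lfloor B/\rho^*\rfloor\le T$. Block user $j$ on a set attaining $c_{j,n}(\rho^*)$, which has at most $B$ elements. With probability at least $\kappa(\rho^*)^2$, this user receives nothing in $[1,n]$. Its expected total age is therefore at least $\kappa(\rho^*)^2n^2/2=\kappa B^2/2-O(T)$, which matches the upper bound.
\end{Proof}

\subsection{Covering Index of Specific Schedulers}
Either decay of correlations or a little fresh randomness makes the index vanish.

\begin{lemma}\label{lem:zero}
We have $\kappa_i=0$ if (a) $\sum_{d=0}^n|\mathrm{Cov}(X(0),X(d))|=o(n)$, or if (b) for some $\epsilon>0$, $\PP(t\in X\mid X(s),s<t)\ge\epsilon$ almost surely.
\end{lemma}

\begin{Proof}
Let $|S|\le\rho n$ and $\bar S=[1,n]\setminus S$, so that $|\bar S|\ge(1-\rho)n$. Under (a), $|X\cap\bar S|$ has mean at least $p(1-\rho)n$ and variance $o(n^2)$, uniformly in $S$. Chebyshev's inequality gives $c(\rho)=0$. Under (b), $\PP(X\cap\bar S=\emptyset)\le(1-\epsilon)^{(1-\rho)n}$.
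\end{Proof}

Condition (a) covers every scheduler driven by a stationary, irreducible, aperiodic finite Markov chain. For i.i.d.\ draws, Theorem~\ref{th:center} selects a user with the largest $A_i=1/p_i$, in agreement with \cite[Thm.~5]{BU}.

With memory, the rule of attacking the smallest $p_i$ can fail. Let $N=3$, and let the BS switch between two modes with probability $1/20$ per slot. It draws users with probabilities $(0.8,0.1,0.1)$ in the first mode and $(0,0.5,0.5)$ in the second. Then $(p_1,p_2,p_3)=(0.4,0.3,0.3)$. However, $A_2,A_3\le10$, while $A_1\ge1+\frac12\sum_{n\ge1}(19/20)^{n-1}=11$. For large $T$, every optimal attack is a CBS on user $1$, the most frequently scheduled user.

Our last lemma gives a family that crosses the threshold. Divide the circle $\mathbb R/\ZZ$ into $N$ equal arcs, one per user. A \emph{rotation scheduler} serves, in slot $t$, the user whose arc contains $\phi+t\xi$. Here $\xi$ is a fixed irrational number and $\phi$ is uniform on the circle.

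\begin{lemma}\label{lem:rot}
A rotation scheduler has finite mean ages, $c_i(\rho)=(\rho-\frac1N)^+$ and $\kappa=N/4$.
\end{lemma}

\begin{Proof}
We use Weyl's equidistribution theorem: the fraction of $t\in[1,n]$ for which $t\xi$ lies in an arc converges to the length of the arc, uniformly over arcs. In particular, the gaps of each $X_i$ are bounded, so $A_i<\infty$.

Let $\mathcal E$ be the arc of the user, and let $|S|\le\rho n$. Let $\Phi$ be the set of phases for which $X\cap[1,n]\subseteq S$. Suppose it is nonempty, and let $\mu$ be its measure. Every $t\in[1,n]$ with $t\xi\in\mathcal E-\Phi$ belongs to $S$. The set $\mathcal E-\Phi$ is a union of arcs of length $1/N$, so it has at most $N$ components. Its measure is at least $\min(1,\frac1N+\mu)$. Indeed, if it misses a point, cut the circle there; on the line, adding an interval to a nonempty set increases the measure by at least the length of the interval. Equidistribution now gives $\rho\ge\min(1,\frac1N+\mu)-o(1)$, uniformly in $S$. Since $\rho<1$, we get $c(\rho)\le(\rho-\frac1N)^+$.

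Conversely, let $\Phi$ be an arc of length $\mu<\rho-\frac1N$. For large $n$, the set $\{t\in[1,n]:t\xi\in\mathcal E-\Phi\}$ has at most $\rho n$ elements, and it covers $X\cap[1,n]$ whenever $\phi\in\Phi$. Lemma~\ref{lem:cover}(a) gives $c(\rho)\ge\mu$. Finally, $\sup_{0<\rho<1}(\rho-\frac1N)/\rho^2=N/4$, attained at $\rho=2/N$ when $N\ge3$.
\end{Proof}

Consider the golden ratio choice $\xi=(\sqrt5-1)/2$ of \cite{itai,kempe}. Reflecting the user's arc onto itself shows that each $X_i$ is reversible. Also, $\beta_i>0$ exactly when $1-\xi<1/N$, that is, when $N=2$. The theorems above then give three different behaviors.
\begin{itemize}
\item For $N=2$, a centered CBS is exactly optimal for all large $T$.
\item For $N=3$, every optimal attack is a CBS apart from a bounded number of slots, but for infinitely many $T$ no CBS is optimal.
\item For $N\ge5$ and $\alpha\le2/N$, the best CBS loses an asymptotic factor of $N/4$.
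\end{itemize}

\section{Analysis of Age in Model With Diversity}
In the model of Section~\ref{sub:div}, moving the jammer to a more likely sub-carrier in some slot strictly increases the age. An optimal attack thus uses only sub-carriers of probability $\theta$, and we identify it with its set of slots $S$. As in (\ref{eq:decomp}), $\Delta(S)=\Delta_0+H_T(S)/(NT)$, where
\begin{align}\label{eq:H}
H_T(S)=\sum_{i=1}^N\sum_{I\subseteq[1,T]}\E\big[\theta^{|X_i\cap I|}\,\one\{\emptyset\ne X_i\cap I\subseteq S\}\big].
\end{align}
Let $H(S)$ be the same sum over all $I\subseteq\ZZ$. Define $v_i(n)=\E[\theta^{|X_i\cap[1,n]|}]$ and $A_i^\theta=\sum_{n\ge0}v_i(n)$. The latter is the mean age of user $i$ when a most likely sub-carrier is jammed in every slot.

In this section, we assume that $\sum_nnu_i(n)<\infty$ for all $i$. Equivalently, the unjammed steady-state ages have finite second moments.

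The next lemma is a weighted isoperimetric inequality on $\ZZ$. Briggs and Wells \cite{briggs} showed that large intervals are isoperimetrically optimal in finitely generated Cayley graphs on $\ZZ$, and the residue class count below is a standard device in that setting. Our weights have unbounded range and sit on sets rather than edges, so we give a full proof.

\begin{lemma}\label{lem:iso}
Every set $S$ with $|S|=B$ satisfies $H(S)\le B\sum_i(A_i^\theta-A_i)$, and $[1,B]$ attains this bound up to $O(1)$. If some $\beta_i>0$, there is a $\delta>0$ such that, for all large $B$, every set $S$ of size $B$ that is not an interval satisfies $H(S)\le H([1,B])-\delta$.
\end{lemma}

\begin{Proof}
If $|X_i\cap[1,n]|<k$, then one of $k$ disjoint windows of length $\lfloor n/k\rfloor$ misses $X_i$. Hence $v_i(n)\le\sum_{k\ge1}k\theta^{k-1}u_i(\lfloor n/k\rfloor)$, and
\begin{align}\label{eq:Lambda}
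\Lambda:=\sum_i\sum_nnv_i(n)\le\sum_{k\ge1}k^3\theta^{k-1}\sum_i\sum_{j\ge0}(j+1)u_i(j)<\infty.
\end{align}
For a finite nonempty set $D$, let $w(D)=\theta^{|D|}\sum_i\sum_I\PP(X_i\cap I=D)$. These weights are translation invariant, and $H(S)=\sum_{\emptyset\ne D\subseteq S}w(D)$. Let $w_d$ be the total weight of the sets with minimum $0$ and maximum $d$. Translating each $I$ to start at $1$ gives
\begin{align}
w_d=\sum_i\sum_{n\ge1}\E\big[\theta^{|X_i\cap[1,n]|}\,\one\{X_i\cap[1,n]\text{ is nonempty with diameter }d\}\big].
\end{align}
Therefore $\sum_dw_d=\sum_i(A_i^\theta-A_i)$, $\sum_ddw_d\le\Lambda$ and $w_1\ge\theta^2\sum_i\beta_i$.

Let $n_d$ be the number of $s\in S$ with $s+d\in S$. Grouping the sets $D$ by their two extreme points,
\begin{align}
H(S)\le\sum_{d\ge0}w_dn_d,\qquad H([1,B])=\sum_{d\ge0}w_d(B-d)^+ .
\end{align}
Since $n_d\le B\le(B-d)^++d$, the first two claims follow.

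Suppose now that $S$ has $k\ge2$ runs. Then $n_0=B$ and $n_1=B-k$. Some run has length at least $B/k$, so $S$ meets every residue class modulo $d$ when $1\le d\le B/k$. The largest element of $S$ in each class is not counted in $n_d$, which gives $n_d\le B-d$ for these $d$. Consequently,
\begin{align}
H(S)-H([1,B])\le-(k-1)w_1+\sum_{d>B/k}dw_d .
\end{align}
If $k\ge2+\Lambda/w_1$, the right side is at most $-w_1$. For the finitely many smaller values of $k$, the last sum is at most $w_1/2$ once $B$ is large. We can take $\delta=w_1/2$.
\end{Proof}

\begin{theorem}\label{th:div}
Consider the model with diversity, with $\alpha\in(0,1)$ and a stationary open-loop scheduler whose unjammed ages have finite second moments. Then
\begin{align}\label{eq:divvalue}
\Delta_{\max}=\frac1N\sum_{i=1}^N\big((1-\alpha)A_i+\alpha A_i^\theta\big)+O\Big(\frac1T\Big).
\end{align}
If some $\beta_i>0$, then for all large $T$ every optimal attack blocks $B$ consecutive slots, each on a most likely sub-carrier. If, in addition, all the $X_i$ are reversible, a centered block is optimal.
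\end{theorem}

\begin{Proof}
Adding a slot $t$ to $S$ strictly increases (\ref{eq:H}) through the interval $I=\{t\}$. Hence optimal sets have $B$ elements. Let $S_c$ be a centered block. An interval that meets $S_c$ and is not contained in $[1,T]$ contains $0$ or $T+1$, and has length greater than $L\wedge R$. There are at most $2n$ such intervals of length $n$. By (\ref{eq:Lambda}),
\begin{align}
0\le H(S_c)-H_T(S_c)\le2\sum_i\sum_{n>L\wedge R}nv_i(n)=o(1).
\end{align}
The moment assumption also gives $\Delta_0=\frac1N\sum_iA_i+O(1/T)$. Since $H_T\le H$, Lemma~\ref{lem:iso} yields (\ref{eq:divvalue}).

If some $\beta_i>0$ and $S$ is a set of size $B$ that is not an interval, then $H_T(S)\le H(S_c)-\delta<H_T(S_c)$ for large $T$. For the last claim, apply the reversible case of the proof of Theorem~\ref{th:center} to each user. On the event considered there, shortening $[1-R,y]$ to $[-L,y]$ does not change $X_i\cap I$, so the factor $\theta^{|X_i\cap I|}$ is unchanged.
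\end{Proof}

The condition on the $\beta_i$ cannot be dropped here either. Take round robin with a uniformly random phase, and let $\alpha<1/N$. The only sets of positive weight are the translates of $\{0,N,\ldots,jN\}$, which have weight $N^2\theta^{j+1}$. For large $T$, a centered arithmetic progression of $B$ slots with step $N$ has $H_T=N^2\sum_j(B-j)^+\theta^{j+1}$. Every block has $H_T\le N^2\sum_j(B-jN)^+\theta^{j+1}$, which is strictly smaller.

\section{General Setting for Model Without Diversity}
As in \cite[Sec.~V]{BU}, let the BS serve $k$ users per slot, and let the adversary block up to $k_a\ge1$ users per slot, with total budget $B$. We also allow channel erasures that do not depend on the attack. Let $X_i$ now be the set of slots in which user $i$ would receive an update if there were no jamming.

\begin{theorem}
If each $X_i$ is stationary, does not depend on the attack, and has $A_i<\infty$, then Theorems~\ref{th:main}--\ref{th:super} hold in this setting, for all $k$ and $k_a$.
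\end{theorem}

\begin{Proof}
Equation (\ref{eq:decomp}) involves only the separate laws of the $X_i$. No proof of these theorems uses that the $X_i$ partition the slots. The upper bounds use only the constraint $\sum_i|S_i|\le B$, and not the disjointness of the $S_i$. Every attack constructed for comparison blocks a single user, so it is feasible for every $k_a\ge1$.
\end{Proof}

In particular, suppose that $\kappa<1$ and that every user with $A_i=A_{\max}$ has $\beta_i>0$. Then, for large $T$, the ability to jam several users at once gives the adversary no advantage. This extends \cite[Thm.~15]{BU} to schedules and channels with memory.

\section{Conclusion}
We studied attacks that are fixed in advance, against stationary open-loop schedulers with finite mean ages. Without diversity, a single block is optimal to leading order for every budget fraction exactly when $\kappa\le1$. For $\kappa<1$ and large $T$, we identified the target, the structure of every optimal attack up to a bounded number of slots, and the age up to $o(1)$. Exact optimality of a block then depends on whether the target can be served twice in a row. With i.i.d.\ sub-carrier hopping and finite second moments, the covering index plays no role.

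Our results do not give an explicit value of $T_0$. They leave open the lower-order terms when $\kappa=1$, and the leading term when $\kappa>1$ and $\alpha>\rho^*$. Schedulers that react to acknowledgments, and adversaries that react to the realized schedule, are outside our model.

\end{document}
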